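\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{On the Smallest Bias of Posterior Sampling\\ from Noisy Sufficient Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The differentially private penalty algorithm has the true posterior as its invariant distribution, but its privacy budget runs out before it converges. We ask how close to the posterior any algorithm can get with the same information. For exponential families, we show that a sufficient statistic released in Gaussian noise of variance $\sigma^2$ allows a total variation bias of $\exp\{-(2+o(1))\gamma^2/\sigma^2\}$ and no less, where $\gamma$ is the distance from real space to the complex zeros of the posterior's normalising constant. The exponent is the same for $o(\sigma^{-2})$ independent draws as for one, and no penalty chain converges at this rate. Two further cases are solved for priors on an interval: (i) The data size $n$ grows at a fixed privacy level, where the exponent is given by the first complex zero of the normal distribution function. (ii) Binary data are held by $N$ owners who require pure differential privacy. For $\sqrt n\ll N\ll n$ we find the optimal exponent over all interactive protocols, and one message per owner attains it.
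\end{abstract}

\section{Introduction}\label{sec:intro}

Owners of sensitive data are often willing to publish noisy summaries, but not to hand their records to an analyst or to one another. A Bayesian analyst would nevertheless like to sample from the posterior distribution given the records themselves. The usual measure of what the summaries reveal is due to \citet{Dwork06}.

\begin{defn}
\emph{\textbf{Pure differential privacy:}} A random output $T$ computed from a data set is $\epsilon$-differentially private if changing one record changes the probability of every event concerning $T$ by a factor of at most $e^\epsilon$.
\end{defn}

Gaussian noise satisfies the standard relaxations of this definition, with parameters determined by the ratio of the summary's sensitivity to the noise's standard deviation. We therefore describe the privacy level of a Gaussian release by its variance.

\subsection{Relevance of the bias at a finite budget}

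\citet{Yildirim16} observed that the penalty algorithm of \citet{CD99}, a Markov chain Monte Carlo (MCMC) method, can be run on noisy summaries and still leave the true posterior invariant. For exponential families, the owners publish a fresh noisy copy of the sufficient statistic at each iteration. He contrasted this with the method of \citet{Foulds16}, which perturbs the statistic once, plugs it into the posterior, and is biased. Private chains with the correct invariant distribution were developed further by \citet{YE19}, \citet{Raisa21} and \citet{ZZ23}.

Every iteration of such a chain spends privacy, so the chain has to be stopped and its output is biased too. This leaves a question: \emph{given everything that the penalty algorithm publishes, how small can the bias be made?}

\subsection{Contribution}

The answer depends on one feature of the model. Regard the normalising constant of the posterior as a function of a \emph{complex} sufficient statistic, and let $\gamma$ be the distance from its zeros to real space.
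\begin{itemize}
\item The smallest bias is $\exp\{-(2+o(1))\gamma^2/\sigma^2\}$, where $\sigma^2$ is the variance of the averaged release. This holds in every dimension, and for the joint law of $o(\sigma^{-2})$ independent draws (Theorem~\ref{thm:main}).
\item With $n$ observations and a prior on an interval, the exponent is asymptotic to $15.86\ldots\times I_*n/\sigma^2$, where $I_*$ is a Fisher information (Theorem~\ref{thm:n}). For the penalty chain from its worst starting point, the constant is at most $1.5$ for every proposal.
\item With $N$ owners of binary data and $\sqrt n\ll N\ll n$, the same formula gives the smallest bias of \emph{any} interactive $\epsilon$-differentially private protocol, with $\sigma^2=N/(\cosh\epsilon-1)$. For $N\le c\sqrt n$ the bias can be exactly zero (Theorem~\ref{thm:share}).
\end{itemize}

The closest work is that of \citet{Lou24,Lou25}, who convert one statistical model into another by constructing a signed kernel and discarding its negative part. We follow that plan. For a scalar Gaussian source, \citet{Lou25} treat location targets and nonlinear Gaussian targets, and show that a loss of signal-to-noise ratio polylogarithmic in the inverse error suffices. We use a different kernel, which reaches the optimal exponent, and prove the matching lower bound. We know of no earlier determination of this exponent for a non-Gaussian target.

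Several ingredients are borrowed. Unbiased estimation in Gaussian noise by reversing the heat equation goes back to \citet{Kolmogorov50}, and its form as an average over imaginary noise appears in \citet{Stefanski89}. Versions for Laplace and geometric noise are given by \citet{Calmon25} and \citet{Hillebrand26}. Sinc kernels with a Gaussian window are standard in sampling theory \citep{Qian03}. Zeros of partition functions are known to govern phase transitions \citep{YL52} and approximation algorithms \citep{Barvinok16}.

Other work on private inference addresses different problems. \citet{BS18} target the posterior given the noisy statistic. The exact samplers of \citet{Seeman21} and \citet{AR23} are run by a curator who sees all the data. \citet{KOV14} show that interaction does not help parties holding one bit each, whereas our owners hold many records.

\subsection{Outline}

Section~\ref{sec:alg} introduces our algorithm and bounds its bias and that of the penalty chain. Section~\ref{sec:opt} proves optimality, first for a fixed model, then for growing data size, and then for shared data. Section~\ref{sec:concl} concludes. Auxiliary proofs are in the Appendix.

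\section{The deconvolution algorithm}\label{sec:alg}

Let $y_1,\dots,y_n$ be independent with density $h(y)\exp\{\theta\cdot S(y)-A(\theta)\}$, where $\theta\in\R^d$ has prior $\eta$. With $s=\sum_jS(y_j)$ and $\nu(d\theta)=e^{-nA(\theta)}\eta(d\theta)$, the posterior is
\[
\pi_s(d\theta)=f_\theta(s)\,\nu(d\theta),\qquad f_\theta(s)=\frac{e^{\theta\cdot s}}{Z(s)},\qquad Z(s)=\int e^{\theta\cdot s}\,\nu(d\theta).
\]
We suppose throughout that $Z$ is finite on $\R^d$, so that it extends to an entire function on $\mathbb C^d$. Put $\psi=\log Z$; then $\pi_s$ has mean $\nabla\psi(s)$ and covariance $\nabla^2\psi(s)$. The dot product is bilinear, matrix norms are operator norms, and $\|P-Q\|_{\TV}=\sup_E|P(E)-Q(E)|$. We write $G$ for a standard normal vector and $\Phi$ for the standard normal distribution function, extended to $\mathbb C$.

At each iteration, the penalty algorithm receives a new $\hat S\sim\mathcal N(s,\xi I_d)$ and independently proposes $\theta'\sim q(\cdot|\theta)$. It evaluates the Metropolis--Hastings ratio with $\hat S$ in place of $s$, and multiplies it by $\exp(-\xi|\theta'-\theta|^2/2)$ before the accept-reject step \citep[Algorithm 3]{Yildirim16}.

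Our algorithm uses a single release. For $\tau\in(0,1)$ and $R>0$, define
\[
J(z)=\frac{e^{-\tau z\cdot z/2}}{(2\pi)^d}\int_{|\omega|\le R}e^{i\omega\cdot z}\,d\omega\quad(z\in\mathbb C^d),\qquad L(u)=\E\,J(u+iG)\quad(u\in\R^d).
\]
The function $L$ is real because $G$ is symmetric. Convolution with $L$ approximately undoes standard Gaussian noise at frequencies below $R$.

\begin{algorithm}[h]
\caption{\textbf{Posterior sampling by deconvolution}}\label{alg:dec}
\KwIn{A release $x\sim\mathcal N(s,\sigma^2I_d)$, the number of draws $m$, parameters $\tau$ and $R$}
\KwOut{$\theta_{1:m}$}
Set $K_{\theta_{1:m}}(x)=\int L(u)\prod_{j=1}^mf_{\theta_j}(x+\sigma u)\,du$.\\
Draw $\theta_{1:m}$ from the law proportional to $\max\{K_{\theta_{1:m}}(x),0\}\,\nu^{\otimes m}(d\theta_{1:m})$.
\end{algorithm}

\subsection{Statistical properties}

We first record a limit on the speed of the penalty chain. It is proved in the Appendix.

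\begin{prop}\label{prop:penalty}
Suppose that $\nu$ has a density, and let $P$ be the kernel of the penalty chain with any proposal density. For every $s$ and $k$,
\[
\sup_{\theta_0}\|P^k(\theta_0,\cdot)-\pi_s\|_{\TV}\ge\frac12\exp\Big(-\frac{3k}{2\xi\|\nabla^2\psi(s)\|}\Big).
\]
\end{prop}

The bias of Algorithm~\ref{alg:dec} depends instead on the width of a zero-free tube. The main difficulty is positivity: $L$ is exponentially large and oscillates, yet Step 2 must discard almost nothing.

\begin{prop}\label{prop:upper}
For every $d$ and $\beta\in(0,1/2)$ there are $\delta,\rho_0>0$ with the following property. Let $\rho\ge\rho_0$, and suppose that $Z\ne0$ and $\|\nabla^2\psi\|\le\delta$ on the tube $\{|\Im z|\le\rho\}$. Run Algorithm~\ref{alg:dec} with $\sigma=m=1$, $\tau=\beta/20$ and $R=2(1-\beta)\rho$. Then, for every $s\in\R^d$, the law of its output is within $e^{-(2-3\beta)\rho^2}$ of $\pi_s$ in total variation.
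\end{prop}

\begin{proof}
Constants $C$ depend only on $d$ and $\beta$. Take $\delta\le\tau/4$ with $(1-\delta)^{-d/2}\le5/4$; we will reduce $\delta$ once more in Step 4. Drop the subscript $\theta$, and for real $x$ write $b=\theta-\nabla\psi(x)$. Taylor's formula in the imaginary direction and convexity of $\psi$ on $\R^d$ give
\begin{equation}\label{eq:f}
|f(x+t+iy)|\le f(x)\exp(b\cdot t+\delta\rho^2/2),\qquad t\in\R^d,\ |y|\le\rho.
\end{equation}
Also $\int e^{t\cdot b}\,d\pi_x\le e^{\delta|t|^2/2}$. Averaging this over $t=G/\sqrt{2\delta}$ gives
\begin{equation}\label{eq:subg}
\int e^{|b|^2/(4\delta)}\,d\pi_x\le2^{d/2}.
\end{equation}

\emph{Step 1: identities.} We have $|J(u+iy)|\le C\rho^d\exp(-\tau|u|^2/2+\tau|y|^2/2+R|y|)$, and hence
\begin{equation}\label{eq:L}
|L(u)|\le\exp(C\rho^2-\tau|u|^2/2).
\end{equation}
These bounds and \eqref{eq:f} justify the exchanges of integrals and the contour shifts below. If $G'$ is an independent copy of $G$, the law of $G'+iG$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives $\E L(u+G')=J(u)$. In terms of the entire function $F(z)=\int J(u-z)f(u)\,du$, we obtain
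\begin{equation}\label{eq:id}
K(x)=\E F(x+iG),\qquad \E K(s+G)=F(s).
\end{equation}
Moreover,
\begin{equation}\label{eq:mass}
\int K(x)\,d\nu=\int L=\int J=P(\sqrt\tau|G|\le R)\in[1-Ce^{-2\rho^2},1].
\end{equation}

\emph{Step 2: comparison of $F$ with $f$.} We claim that, for every $z=x+iy$,
\begin{equation}\label{eq:key}
\big|F(z)-f(z)\mathbf 1\{|y|\le\rho-1\}\big|\le C\rho^df(x)\exp\Big(\frac{|b|^2}{2\tau}+2\tau\rho^2+\tau|y|^2+R(|y|-\rho+1)\Big).
\end{equation}
Write $F(z)=(2\pi)^{-d}\int_{|\omega|\le R}\Psi(\omega)\,d\omega$, where
\[
\Psi(\omega)=\int_{\R^d}e^{-\tau(u-z)\cdot(u-z)/2+i\omega\cdot(u-z)}f(u)\,du.
\]
Moving the contour to $\Im u=\rho\omega/|\omega|$ and using \eqref{eq:f} gives
\[
|\Psi(\omega)|\le Cf(x)\exp\Big(\frac{|b|^2}{2\tau}+2\tau\rho^2+\tau|y|^2-|\omega|(\rho-|y|)\Big).
\]
If $|y|>\rho-1$, integrating over $|\omega|\le R$ proves \eqref{eq:key}. If $|y|\le\rho-1$, moving the contour to $\Im u=y$ shows that $\Psi$ is the Fourier transform of $t\mapsto e^{-\tau|t|^2/2}f(z+t)$. Thus $f(z)=(2\pi)^{-d}\int_{\R^d}\Psi$, and integrating the bound over $|\omega|>R$ proves \eqref{eq:key}.

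\emph{Step 3: $K(x)>0$ whenever $|b|\le\tau\rho$.} By the contraction principle, there is $b_*$ with $b_*=\theta-\nabla\psi(x-b_*)$. It satisfies $|b_*|\le|b|+\delta|b_*|$, so $|b_*|\le2\tau\rho$. Put $x_*=x-b_*$. By \eqref{eq:id}, $K(x)$ is the integral of $(2\pi)^{-d/2}F(z)e^{(z-x)\cdot(z-x)/2}$ over $\Re z=x$. Moving the contour to $\Re z=x_*$ gives
\[
K(x)=e^{|b_*|^2/2}\,\E\big[e^{-ib_*\cdot G}F(x_*+iG)\big].
\]
For $|y|\le\rho$ we have $e^{-ib_*\cdot y}f(x_*+iy)=f(x_*)e^{g(y)}$ with $|g(y)|\le\delta|y|^2/2$. Applying \eqref{eq:key} at $x_*$ yields
\[
\Big|\frac{K(x)}{f(x_*)e^{|b_*|^2/2}}-1\Big|\le\big(\E e^{\delta|G|^2/2}-1\big)+P(|G|>\rho-1)+C\rho^de^{4\tau\rho^2-R\rho+R}\,\E e^{\tau|G|^2+R|G|}.
\]
The first term is at most $1/4$. Completing the square bounds the last expectation by
\[
C\exp\{R^2/(2-8\tau)\}\le C\exp(R^2/2+10\tau\rho^2).
\]
Since $R^2/2-R\rho=-2\beta(1-\beta)\rho^2\le-20\tau\rho^2$, the last term is at most $C\rho^de^{-6\tau\rho^2+2\rho}$. The right side is therefore less than $1$ for large $\rho$. As $K(x)$ is real, it is positive.

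\emph{Step 4: conclusion.} By \eqref{eq:f} and \eqref{eq:L}, $|K(x)|\le f(x)\exp\{C\rho^2+|b|^2/(2\tau)\}$. Step 3 and \eqref{eq:subg} now give
\[
\int\max\{-K(x),0\}\,d\nu\le2^{d/2}\exp\{C\rho^2-\tau^2\rho^2/(8\delta)\}\le Ce^{-2\rho^2},
\]
provided $\delta$ is small enough. Together with \eqref{eq:mass}, this shows that the density sampled by the algorithm is within $Ce^{-2\rho^2}$ of $K(x)$ in $L^1(\nu)$, for every $x$. By \eqref{eq:id}, the unconditional density of the output is equally close to $F(s)$. Finally, \eqref{eq:key} at $y=0$ and \eqref{eq:subg} give
\[
\int|F(s)-f(s)|\,d\nu\le C\rho^d\exp\{-(2-2\beta-2\tau)\rho^2+2\rho\}.
\]
As $2\tau<\beta$, the claim follows for large $\rho_0$.
\end{proof}

\section{Optimal bias under differential privacy}\label{sec:opt}

Two questions remain:
\begin{itemize}
\item Can another use of the Gaussian releases do better than Algorithm~\ref{alg:dec}?
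\item Under pure differential privacy, what can several owners achieve if they may choose their noise and interact freely?
\end{itemize}
Theorems~\ref{thm:main} and \ref{thm:n} answer the first, and Theorem~\ref{thm:share} the second. All three lower bounds come from one lemma.

\subsection{Reviewing the view of the adversary}

In $k$ iterations, the penalty algorithm publishes $k$ independent draws from $\mathcal N(s,\xi I_d)$. Their mean has law $\mathcal N(s,\sigma^2I_d)$ with $\sigma^2=\xi/k$. The mean is sufficient, so the whole run can be simulated from it. One release of variance $\sigma^2$ thus has exactly the same privacy, and allows exactly the same outputs, as the $k$ releases. If $N$ owners with equal shares each add their own noise, the problem is the same with $\sigma^2=N\xi/k$: the analyst can add up the releases, and the sum is sufficient on data sets where the owners' statistics agree.

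Given the set $\mathcal S$ of possible statistics, define the smallest bias for $m$ draws by
\[
B_m(\sigma)=\inf_{\mathcal K}\ \sup_{s\in\mathcal S}\ \big\|\mathcal N(s,\sigma^2I_d)\mathcal K-\pi_s^{\otimes m}\big\|_{\TV},
\]
where $\mathcal K$ ranges over all Markov kernels. This is a deficiency in the sense of Le Cam. The infimum covers every initialisation, proposal, adaptation and correction that can be based on the releases.

\subsection{The main result}

Let
\[
\gamma=\inf\{|\Im z|:z\in\mathbb C^d,\ Z(z)=0\},
\]
with $\gamma=\infty$ if there is no zero. The following assumption holds, for example, if $\nu$ has bounded support and is not a point mass.

\begin{asmp}\label{as:var}
The quantity $v=\sup_{s\in\R^d}\|\nabla^2\psi(s)\|$ is positive and finite.
\end{asmp}

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:var}, let $\mathcal S=\R^d$ and $1\le m=o(\sigma^{-2})$. Then
\[
\lim_{\sigma\to0}\sigma^2\log B_m(\sigma)=-2\gamma^2,
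\]
and Algorithm~\ref{alg:dec} attains this limit. We always have $\gamma^2\ge2/v$. Unless the posteriors are Gaussian, $\gamma$ is finite and $B_1(\sigma)>0$ for every $\sigma>0$.
\end{thm}

\paragraph{Remarks:} By Proposition~\ref{prop:penalty}, the bias of the penalty chain for the worst statistic and starting point is at least $\frac12\exp\{-3/(2v\sigma^2)\}$. Since $2\gamma^2\ge4/v$, its exponent falls short of the optimum by a factor of at least $8/3$, in every model to which both results apply.

The number of draws does not enter the exponent, and the range of $m$ is essentially the largest possible. Suppose that $m\sigma^2\to\infty$, and move $s$ by an amount $t$ with $m^{-1/2}\ll t\ll\sigma$, in a direction of positive posterior variance. The two releases become indistinguishable, while the mean of $m$ posterior draws tells the two statistics apart. Hence $\liminf B_m(\sigma)\ge1/2$.

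\paragraph{Proof of the main result:} A zero of $Z$ is a pole of some posterior probability $s\mapsto\pi_s(E)$. The pole produces high frequencies that a private release cannot carry. The next lemma makes this precise. In it, $U$ is a randomly chosen statistic and $T$ is all that the analyst sees.

\begin{lem}\label{lem:lower}
For every $V>0$ there are $c,\kappa_0>0$ with the following property. Suppose that $d=1$, $\psi''\le V$ on $\R$, and $Z(i)=0$. Let $0<\kappa\le\kappa_0$, and let $(U,T)$ satisfy $\E|U|\le1/2$ and
\begin{equation}\label{eq:hyp}
\Re\E e^{itU}\ge0,\qquad \E\big|\E[e^{itU}\mid T]\big|\le e^{-\kappa t^2/2}\qquad\text{for }|t|\le6/\kappa.
\end{equation}
If $\hat\theta$ is generated from $T$ alone, then $\E\|\mathrm{Law}(\hat\theta\mid U)-\pi_U\|_{\TV}\ge ce^{-2/\kappa}$.
\end{lem}

\begin{proof}
Translating $\theta$ and normalising $\nu$, we may take $\nu$ to be a centred probability measure. For a set $E$, put $Z_E(u)=\int_Ee^{\theta u}\,\nu(d\theta)$. Both $|Z(u)|$ and $|Z_E(u)|$ are at most $e^{V(\Re u)^2/2}$. One of three equal arcs of the unit circle contains $e^{i\theta}$ with $\nu$-probability at least $1/3$. Let $E$ be the corresponding event, so that $|Z_E(i)|\ge1/6$. Define
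\[
w(u)=\frac{Z(u)e^{-Vu^2}}{u-i},\qquad w_E(u)=\frac{Z_E(u)e^{-Vu^2}}{u-i}.
\]
On the real line, $|w|\le1$ and $w_E(u)=w(u)\pi_u(E)$. The function $w$ is entire, while $w_E$ has a simple pole at $i$. Write $\hat w(t)=\int w(u)e^{itu}\,du$. Moving the contour to $\Im u=4\operatorname{sign}t$ gives
\[
\hat w(t)=O(e^{-4|t|}),\qquad \hat w_E(t)=2\pi i\,e^VZ_E(i)\,e^{-t}\mathbf 1\{t>0\}+O(e^{-4|t|}),
\]
with constants depending only on $V$.

Let $\chi(t)=\E e^{itU}$ and $\chi_E(t)=\E[e^{itU}\mathbf 1\{\hat\theta\in E\}]$. By \eqref{eq:hyp}, both have modulus at most $e^{-\kappa t^2/2}$ for $|t|\le6/\kappa$. Fix $\omega\in[1,3/\kappa]$. The expected total variation distance is at least the modulus of
\begin{equation}\label{eq:test}
\E\big[w(U)e^{i\omega U}(\pi_U(E)-\mathbf 1\{\hat\theta\in E\})\big]=\frac1{2\pi}\int\big[\hat w_E(t)\chi(\omega-t)-\hat w(t)\chi_E(\omega-t)\big]\,dt.
\end{equation}
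For $|t|\le\omega$ we have $e^{-4|t|}e^{-\kappa(\omega-t)^2/2}\le e^{-|t|}e^{-\kappa\omega^2/2}$. For $|t|>\omega$, the factor $e^{-4|t|}$ obeys this bound by itself. So the remainder terms contribute at most $Ce^{-\kappa\omega^2/2}$ to \eqref{eq:test}.

For the term coming from the pole, note that $\Re\chi\ge0$ on $[-2\omega,2\omega]$ and $\Re\chi\ge1/2$ on $[-1,1]$. Hence
\[
\Re\int_0^\infty e^{-t}\chi(\omega-t)\,dt\ge\tfrac12e^{-\omega}-e^{-3\omega}\ge\tfrac14e^{-\omega}.
\]
The modulus of \eqref{eq:test} is thus at least $e^{-\omega}/24-Ce^{-\kappa\omega^2/2}$. Choose $a\ge1$ with $Ce^{-a}\le1/48$, and take $\kappa_0=1/a$ and $\omega=2/\kappa+a$. Then $\kappa\omega^2/2\ge\omega+a$, and the bound is at least $e^{-\omega}/48$.
\end{proof}

\begin{proof}
\emph{(Theorem~\ref{thm:main})} For the upper bound, fix $r<\gamma$. For $x\in\R^d$, the functions
\[
\varphi_x(z)=Z(x+z)e^{-z\cdot\nabla\psi(x)}/Z(x)
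\]
satisfy $\varphi_x(0)=1$ and $|\varphi_x(z)|\le e^{v|\Re z|^2/2}$. By the theorems of Montel and Hurwitz, every sequence of them has a subsequence that converges locally uniformly to a function with no zero in $\{|\Im z|<\gamma\}$. Since $\nabla^2\psi(x+iy)=(\nabla^2\log\varphi_x)(iy)$, it follows that
\[
H=\sup_{|\Im z|\le r}\|\nabla^2\psi(z)\|<\infty.
\]
The family $\pi_s^{\otimes m}$ is exponential in $s/\sigma$, with statistic $\sigma\sum_j\theta_j$ and log-normaliser $z\mapsto m\psi(\sigma z)$. Both the target and the output of Algorithm~\ref{alg:dec} have densities with respect to $\nu^{\otimes m}$ that depend only on this statistic. Proposition~\ref{prop:upper} therefore applies with $\rho=r/\sigma$, and gives
\begin{equation}\label{eq:up}
B_m(\sigma)\le e^{-(2-3\beta)r^2/\sigma^2}\qquad\text{if }r/\sigma\ge\rho_0\text{ and }m\sigma^2H\le\delta.
\end{equation}
Let $\sigma\to0$, then $\beta\to0$ and $r\to\gamma$.

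For the lower bound, note that $B_m\ge B_1$. Let $Z(x+iy)=0$, and restrict attention to statistics $s=x+uy$ and to the scalar $y\cdot\theta$. This gives a one-dimensional family in $u$ whose normaliser vanishes at $i$, with variance at most $V=v|y|^2$. Take $U\sim\mathcal N(0,\lambda\sigma^2/|y|^2)$ for fixed $\lambda>0$, and let $T$ be the release. Given $T$, the variable $U$ is normal with variance $\kappa=\lambda\sigma^2/((1+\lambda)|y|^2)$. For small $\sigma/|y|$, Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:low}
B_1(\sigma)\ge c\exp\{-2(1+1/\lambda)|y|^2/\sigma^2\}-P(x+Uy\notin\mathcal S).
\end{equation}
Here the last term is zero. Let $\sigma\to0$, then $\lambda\to\infty$, and take the infimum over the zeros.

Next, $\Re\varphi_x(iy)\ge1-v|y|^2/2$, so $\gamma^2\ge2/v$. If $\gamma=\infty$, then for each real $y$ the function $t\mapsto Z(ty)$ is entire, of order at most two and free of zeros. By Hadamard's theorem it is the exponential of a quadratic, as in the proof of Cram\'er's decomposition theorem. So the posteriors are Gaussian, possibly degenerate. If $\gamma<\infty$, then $B_1$ is positive for small $\sigma$. It is non-decreasing in $\sigma$ because the analyst can add noise, so it is positive everywhere.
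\end{proof}

\subsubsection{Scaling with data size}

Theorem~\ref{thm:main} lets the noise vanish. For privacy, the more relevant limit has the noise fixed or growing while $n$ increases. We treat it under the following assumption.

\begin{asmp}\label{as:model}
We have $d=1$, and $S$ takes values in $[0,1]$ and is not almost surely constant. The prior has a continuous positive density on a compact interval $[\theta_-,\theta_+]$ and vanishes outside it.
\end{asmp}

Put
\[
I_*=\min\{A''(\theta_-),A''(\theta_+)\},\qquad \zeta=\min\{|\Im z|:\Phi(z)=0\}.
\]
The zeros of $\Phi$ nearest to the real axis are approximately $1.916\pm2.816i$ \citep{Fettis73}, so $2\zeta^2\approx15.86$. The next lemma, proved in the Appendix, locates the zeros of $Z=Z_n$.

\begin{lem}\label{lem:zeros}
Under Assumption~\ref{as:model}:
\begin{enumerate}
\item[(a)] $\psi_n''\le C/n$ on $\R$.
\item[(b)] For each $r<\zeta\sqrt{I_*}$ there is $H$ such that, for large $n$, $Z_n\ne0$ and $|\psi_n''|\le H/n$ on $\{|\Im z|\le r\sqrt n\}$.
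\item[(c)] For large $n$, $Z_n$ has a zero $x_n+i\gamma_n$, where $\gamma_n/\sqrt n\to\zeta\sqrt{I_*}$ and $x_n/n$ tends to a point of $(0,1)$.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:n}
Under Assumption~\ref{as:model}, let $\mathcal S=[0,n]$, $\sigma_n^2=o(n)$ and $1\le m=o(n/\sigma_n^2)$. Then
\[
B_m(\sigma_n)=\exp\{-(2\zeta^2+o(1))\,I_*n/\sigma_n^2\}.
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:zeros}(b), we may apply \eqref{eq:up} with $r\sqrt n$ and $H/n$ in place of $r$ and $H$. This gives the upper bound. For the lower bound, use \eqref{eq:low} at the zero in part (c). By part (a), $V$ can be chosen independently of $n$. The last term of \eqref{eq:low} is at most $2\exp\{-c'n^2/(\lambda\sigma_n^2)\}$, which is negligible compared with the first.
\end{proof}

At $s=nA'(\theta)$ with $\theta$ interior, the posterior variance is asymptotic to $1/(nA''(\theta))$. Proposition~\ref{prop:penalty} thus limits the penalty chain's exponent to $(3/2+o(1))I_*n/\sigma_n^2$, less than a tenth of the optimum.

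With proposal steps of order $n^{-1/2}$, \citet[Corollary 1]{Yildirim16} allows $k(n)\asymp n/\log n$ iterations with $\xi\asymp n$. By Theorem~\ref{thm:n}, the same releases yield any $o(k(n))$ draws whose joint law is within $e^{-ck(n)}$ of that of an \emph{independent} posterior sample.

\subsection{Optimal bias in a data sharing context}

Suppose now that the records are bits, $S(y)=y$, and that $N$ owners hold $n_1,\dots,n_N$ of them. A \emph{protocol} is an exchange of messages in any finite number of rounds, using private and public randomness. Its transcript $T$ includes the public randomness, and the output is generated from $T$. Each owner treats all the others together as an adversary, so we require $T$ to be $\epsilon$-differentially private.

Let $B^\epsilon_m$ be the infimum, over such protocols, of the largest total variation distance over data sets between the law of the output and $\pi_s^{\otimes m}$.

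In the simplest protocol, each owner publishes its count plus an independent integer $\Gamma$ with $P(\Gamma=j)\propto e^{-\epsilon|j|}$. This is the \emph{geometric mechanism} \citep{GRS09}. The variance of $\Gamma$ is
\[
\sigma_\epsilon^2=1/(\cosh\epsilon-1).
\]

\begin{thm}\label{thm:share}
Let the records be bits, let Assumption~\ref{as:model} hold, and fix $\epsilon>0$.
\begin{enumerate}
\item[(i)] If $N/\sqrt n\to\infty$, $\min_in_i\to\infty$ and $1\le m=o(n/N)$, then
\[
B^\epsilon_m=\exp\{-(2\zeta^2+o(1))\,I_*(\cosh\epsilon-1)\,n/N\}.
\]
\item[(ii)] If $\theta_+-\theta_-<\epsilon$, there is $c>0$ such that $B^\epsilon_1=0$ whenever $n$ is large and $N\le c\sqrt n$.
\end{enumerate}
Both are attained by a protocol in which each owner uses the geometric mechanism once.
\end{thm}

The proof uses two more lemmas from the Appendix. The first says that no private transcript locates an owner's count appreciably better than the geometric mechanism does. The second lets the analyst turn the total geometric noise into Gaussian noise.

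\begin{lem}\label{lem:var}
For every $\beta\in(0,1)$ there are an integer $W$ and $t_0>0$ with the following property. Let $p(j)\propto\ell(j)\binom{2W}{W+j}$ be a distribution on $\{-W,\dots,W\}$, where $e^{-\epsilon}\le\ell(j+1)/\ell(j)\le e^\epsilon$. Then
\[
\Big|\sum_jp(j)e^{itj}\Big|\le\exp\{-(1-\beta)\sigma_\epsilon^2t^2/2\}\qquad\text{for }|t|\le t_0.
\]
\end{lem}

\begin{lem}\label{lem:gauss}
For every $\beta>0$ there is $c>0$ such that, for large $N$, adding a suitable independent variable to $\Gamma_1+\dots+\Gamma_N$ gives a law within $e^{-cN}$ of $\mathcal N(0,(1+\beta)N\sigma_\epsilon^2)$ in total variation.
\end{lem}

We also use the operator
\[
Dg(x)=g(x)-\tfrac12\sigma_\epsilon^2\,[g(x+1)-2g(x)+g(x-1)].
\]
It satisfies $\E\,Dg(x+\Gamma)=g(x)$ for bounded $g$ \citep[Theorem 1]{Hillebrand26}.

\begin{proof}
\emph{(Theorem~\ref{thm:share})} \emph{Upper bound in (i).} The hypotheses imply $N=o(n)$. The analyst sums the releases, applies Lemma~\ref{lem:gauss}, and runs Algorithm~\ref{alg:dec} with $\sigma_n^2=(1+\beta)N\sigma_\epsilon^2$. Theorem~\ref{thm:n} bounds the bias up to an extra $e^{-cN}$, which is negligible because $N\gg n/N$. Let $\beta\to0$.

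\emph{Lower bound in (i).} Take $W$ from Lemma~\ref{lem:var} and the zero $x_n+i\gamma_n$ from Lemma~\ref{lem:zeros}. For large $n$ there are integers $c_i\in[W,n_i-W]$ with sum $\lfloor x_n\rfloor$. Let $Y_i+W$ be independent $\mathrm{Binomial}(2W,1/2)$ variables, and give owner $i$ a string of $c_i+Y_i$ ones followed by zeros. Put
\[
U=\frac{\sum_i(c_i+Y_i)-x_n}{\gamma_n},\qquad\kappa=\frac{(1-\beta)N\sigma_\epsilon^2}{\gamma_n^2}.
\]
We apply Lemma~\ref{lem:lower} to the law of $\gamma_n\theta$ under $\pi_{x_n+u\gamma_n}$. Its normaliser vanishes at $u=i$, and its variance is bounded uniformly in $n$ and $u$. Both $\kappa$ and $\E|U|$ tend to zero.

On the range $|t|\le6/\kappa$ we have $|t|/\gamma_n=O(\sqrt n/N)\to0$. Hence, for large $n$,
\[
\Re\E e^{itU}=\cos\big(t(\lfloor x_n\rfloor-x_n)/\gamma_n\big)\cos^{2WN}\big(t/(2\gamma_n)\big)\ge0.
\]
The likelihood of a transcript is a product of one factor per owner, so the $Y_i$ remain independent given $T$; this standard property is used for privacy by \citet{McGregor10}. By differential privacy and Bayes' formula, the conditional law of each $Y_i$ almost surely has the form in Lemma~\ref{lem:var}. Multiplying the $N$ bounds gives $|\E[e^{itU}\mid T]|\le e^{-\kappa t^2/2}$ on the same range. Thus \eqref{eq:hyp} holds, and
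\[
B_m^\epsilon\ge B_1^\epsilon\ge c\exp\Big(-\frac{2\gamma_n^2}{(1-\beta)N\sigma_\epsilon^2}\Big).
\]
Use $\gamma_n^2\sim\zeta^2I_*n$ and let $\beta\to0$.

\emph{Part (ii).} Let $x$ be the sum of the geometric releases. The signed measure $D^Nf_\theta(x)\,\nu(d\theta)$ has mass one and expectation $\pi_s$. It suffices to prove that it is positive.

Put $b=\theta-\psi_n'(x)$. Since $|b|\le\theta_+-\theta_-<\epsilon$, the number $\lambda=1-\sigma_\epsilon^2(\cosh b-1)$ is bounded below by a positive constant. Write $f_\theta(x+u)=f_\theta(x)e^{bu}\sum_{j\ge0}a_ju^j$, where $a_0=1$. Fix $r>0$ as in Lemma~\ref{lem:zeros}(b). The sum of the series is bounded by $M=e^{Hr^2/2}$ on $|u|\le r\sqrt n$, so $|a_j|\le M(r\sqrt n)^{-j}$. Let
\[
Q(z)=\big[1-\sigma_\epsilon^2(\cosh(b+z)-1)\big]/\lambda.
\]
The operator $D$ multiplies $u\mapsto e^{(b+z)u}$ by $\lambda Q(z)$, and $D^N$ uses shifts of size at most $N$. For $N<r\sqrt n$, it follows that
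\[
D^Nf_\theta(x)=f_\theta(x)\lambda^N\sum_{j\ge0}a_j\,(Q^N)^{(j)}(0).
\]
We have $Q(0)=1$ and $|Q^{(j)}(0)|\le C^j$, so Leibniz's rule gives $|(Q^N)^{(j)}(0)|\le(CN)^j$. The sum is therefore at least $1-M\sum_{j\ge1}(CN/(r\sqrt n))^j$. This is positive when $N/\sqrt n$ is small.
\end{proof}

\section{Conclusion}\label{sec:concl}

The bias that a privacy budget forces on posterior sampling from noisy statistics is set by the complex zeros of the normalising constant. Iteration does not help to reduce it. One release attains the optimal exponent, also for many independent draws, and for $\sqrt n\ll N\ll n$ owners of binary data no interactive protocol with pure privacy has a better exponent.

The results have three limitations. They concern information, and we make no claim about the running time or numerical stability of Algorithm~\ref{alg:dec}. They concern the worst data set; under Assumption~\ref{as:model}, the hard statistics put the posterior near an endpoint of the prior. Finally, the lower bound over all protocols uses pure privacy, and under relaxed definitions our lower bounds cover only Gaussian releases. It would be of interest to determine the exponent at $N\asymp\sqrt n$, where exact sampling ceases to be possible.

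\appendix
\section{Appendix}

\begin{proof}
\emph{(Proposition~\ref{prop:penalty})} Put $a=\pi_s(\theta)q(\theta'|\theta)$, $a'=\pi_s(\theta')q(\theta|\theta')$ and $t=\sqrt\xi\,|\theta'-\theta|$. At stationarity, the density of accepted moves is
\[
\E\min\{a,a'e^{tG-t^2/2}\}\le(a+a')\Phi(-t/2),
\]
as is seen by splitting at $G=t/2$. Gauss's inequality bounds $2\Phi(-x)$ by $1-x/\sqrt3$ for $0\le x\le2/\sqrt3$, and by $4/(9x^2)$ for larger $x$. On its range, each bound is at most $1/(1+4x^2/3)$. So the density of accepted moves, multiplied by $1+t^2/3$, is at most $(a+a')/2$. Integrating gives
\[
\xi\,\E|\theta_1-\theta_0|^2\le3r,
\]
where $r$ is the stationary rejection probability.

Let $v_s=\|\nabla^2\psi(s)\|$, and let $c$ be the lag-one autocorrelation of a unit projection of $\theta$ with variance $v_s$. Then $2v_s(1-c)\le3r/\xi$. Hence $\lambda=\max\{c,r\}$ satisfies $1-\lambda\le3\lambda/(2\xi v_s)$, which gives $\lambda\ge\exp\{-3/(2\xi v_s)\}$.

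Let $\Delta$ be the supremum in the proposition. From some starting point, the chain stays put for $k$ steps with probability at least $r^k$. As $\pi_s$ has no atoms, $\Delta\ge r^k$. The operator $P^k-\pi_s$ has norm at most $2\Delta$ on $L^\infty(\pi_s)$. The chain is reversible \citep{Nicholls12}, so the same bound holds on $L^1(\pi_s)$ and, by interpolation, on $L^2(\pi_s)$. By self-adjointness, the $L^2$ norm is at least $|c|^k$. Thus $\Delta\ge\lambda^k/2$.
\end{proof}

\begin{proof}
\emph{(Lemma~\ref{lem:zeros})} (a) For a uniform prior, the Brascamp--Lieb inequality bounds the posterior variance by $1/(n\min A'')$, where the minimum is over $[\theta_-,\theta_+]$. A general prior multiplies this bound by at most $\max\eta/\min\eta$.

(b) Suppose that the claim fails along a sequence of points $s_n+i\sqrt n\,t_n$ with $|t_n|\le r$. By (a), the moment generating functions of $\sqrt n(\theta-\psi_n'(s_n))$ under $\pi_{s_n}$ are locally bounded on $\mathbb C$. Along a subsequence, they converge locally uniformly to some $\varphi$, and $t_n\to t$. Failure of the claim forces $\varphi(it)=0$.

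Let $\hat\theta$ maximise $s_n\theta-nA(\theta)$ on $[\theta_-,\theta_+]$. Then $\sqrt n(\theta-\hat\theta)$ has density proportional to
\[
\eta(\hat\theta+u/\sqrt n)\exp\{g_nu-A''(\tilde\theta_u)u^2/2\},\qquad u\in\sqrt n\,([\theta_-,\theta_+]-\hat\theta).
\]
Here $\tilde\theta_u$ lies between $\hat\theta$ and $\hat\theta+u/\sqrt n$, we have $g_nu\le0$ on the support, and $g_n=0$ unless $\hat\theta$ is an endpoint. Pass to a subsequence on which $\hat\theta$, $g_n$ and the ends of the support converge in the extended real line.

If $|g_n|\to\infty$, the weak limit is a point mass. Otherwise, by dominated convergence, it is either a normal law, or a normal law of variance $1/A''(\theta_\pm)$ conditioned on a half-line. In the last case, its characteristic function at $t$ is a nonzero multiple of $\Phi(z)$ for some $z$ with $|\Im z|=|t|/\sqrt{A''(\theta_\pm)}<\zeta$. So in all cases the characteristic function is nonzero at $t$. Its modulus equals $|\varphi(it)|$, a contradiction.

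(c) By symmetry, assume that $I_*=A''(\theta_-)$. Put $s=nA'(\theta_-)+\sqrt n\,z$ and substitute $\theta=\theta_-+u/\sqrt n$. Dominated convergence gives, locally uniformly in $z\in\mathbb C$,
\[
\sqrt n\,e^{nA(\theta_-)-\theta_-s}Z_n(s)\to\eta(\theta_-)\int_0^\infty e^{zu-I_*u^2/2}\,du=\eta(\theta_-)\sqrt{2\pi/I_*}\;e^{z^2/(2I_*)}\Phi(z/\sqrt{I_*}).
\]
Apply Hurwitz's theorem, and note that $A'(\theta_-)\in(0,1)$.
\end{proof}

\begin{proof}
\emph{(Lemma~\ref{lem:var})} We begin with a tilted form of the optimality of the geometric mechanism \citep{GRS09}. Let $p$ be a distribution on $\mathbb Z$ with $e^{-b}\le p(j+1)/p(j)\le e^a$ for all $j$, where $a+b=2\epsilon$. We claim that its variance is at least $\sigma_\epsilon^2$.

Summability forces $a,b>0$. Let $e_k(j)=\min\{e^{a(j-k)},e^{-b(j-k)}\}$ for $k\in\mathbb Z$. After normalisation, $e_k$ is the law of $k$ plus a difference of independent geometric variables. Its variance is $u(a)+u(b)$, where $u(x)=\sum_{j\ge1}je^{-jx}$ is convex. This is at least $2u(\epsilon)=\sigma_\epsilon^2$.

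We may assume that $p$ has finite variance. Let $\mu$ be its mean and put $g(j)=(j-\mu)^2-\sigma_\epsilon^2$, so that $\sum_je_k(j)g(j)\ge0$ for every $k$. If $g\ge0$ there is nothing to prove. Otherwise $g$ is negative exactly on an integer interval $[l,r]$. Set
\[
p^*(j)=\min\{p(l)e^{a(j-l)},\,p(r)e^{-b(j-r)}\}.
\]
The ratio bounds give $p\le p^*$ on $[l,r]$ and $p\ge p^*$ elsewhere. Also, $p^*$ is a nonnegative combination of $e_k$ and $e_{k+1}$, where $[k,k+1]$ contains the crossing point of the two exponentials. Hence $\sum pg\ge\sum p^*g\ge0$, which proves the claim.

Now let $p_W$ be distributions of the form in the lemma, with $W\to\infty$ and bounded variances, and let $k_W$ be their modes. Successive binomial coefficients have ratio $(W-j)/(W+j+1)$, so $|k_W|/W\le\tanh(\epsilon/2)+o(1)$. Along a subsequence, this ratio at $k_W+j$ tends to a limit $e^c$ that is the same for all fixed $j$. Bounded variances imply that $p_W(k_W)$ is bounded below, so $k_W$ is within bounded distance of the mean and the laws $p_W(k_W+\cdot)$ are tight. Any limit satisfies the ratio bounds above with $a=\epsilon+c$ and $b=\epsilon-c$. By Fatou's lemma, there is therefore a $W$ for which every admissible $p$ has variance at least $(1-\beta/2)\sigma_\epsilon^2$.

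Fix this $W$, and let $Y,Y'$ be independent with law $p$. Since $|Y-Y'|\le2W$,
\[
|\E e^{itY}|^2=\E\cos(t(Y-Y'))\le1-t^2(1-W^2t^2/3)\operatorname{Var}Y.
\]
The lemma follows on taking $t_0$ small.
\end{proof}

\begin{proof}
\emph{(Lemma~\ref{lem:gauss})} Let $\phi$ be the density of the target normal law and put $g=D^N\phi$. Then $g$ is even, has integral one, and its convolution with the law of $\sum_i\Gamma_i$ is $\phi$. We will add a variable with density proportional to $\max\{g,0\}$. It suffices to show that the negative part of $g$ has exponentially small mass.

Let
\[
M(z)=[1-\sigma_\epsilon^2(\cosh z-1)]\exp\{(1+\beta)\sigma_\epsilon^2z^2/2\},
\]
and put $\Lambda=\log M$ near $0$. Then $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(0)=\beta\sigma_\epsilon^2$. For every real $t$, Fourier inversion gives
\begin{equation}\label{eq:inv}
g(x)=\frac1{2\pi}\int M(t+i\omega)^Ne^{-(t+i\omega)x}\,d\omega.
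\end{equation}
There are $t_1,c_1>0$ such that, for $|t|\le t_1$ and all real $\omega$,
\[
\Lambda''(t)\ge c_1,\qquad|M(t+i\omega)|\le M(t)e^{-c_1\omega^2}.
\]
For small $\omega$, the second bound follows from Taylor's formula. For large $\omega$, it follows from the Gaussian factor. On the remaining compact range, it follows by continuity from $|M(i\omega)|\le e^{-\beta\sigma_\epsilon^2\omega^2/2}$.

For $x=N\Lambda'(t)$, substitute $\omega=u/\sqrt N$ in \eqref{eq:inv}. Dominated convergence gives
\[
\sqrt N\,e^{tx-N\Lambda(t)}g(x)\to(2\pi\Lambda''(t))^{-1/2},
\]
uniformly in $|t|\le t_1$. So $g>0$ on $|x|\le N\Lambda'(t_1)$ for large $N$. Outside this interval, \eqref{eq:inv} with $t=\pm t_1$ gives $|g(x)|\le Ce^{N\Lambda(t_1)-t_1|x|}$. The integral of this bound there is at most $C\exp\{-N(t_1\Lambda'(t_1)-\Lambda(t_1))\}$, and $t_1\Lambda'(t_1)>\Lambda(t_1)$ by strict convexity.
\end{proof}

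\end{document}
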